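\documentclass[11pt]{article}
\usepackage{mathtools,amsthm,parskip}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}

\title{A Secant Proof of Gradient Descent Convergence\\ for Multi-value Expansion Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the convergence theorem of Degleris, El Gamal, and Rajagopal for \textit{multi-value expansion planning}, a bilevel model of investment in an electricity network.
The theorem states that the planning objective has a Lipschitz gradient and that projected gradient descent reaches an $\epsilon$-stationary point within $O(1/\epsilon^2)$ iterations.
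The usual argument builds local solutions of the optimality equations with the implicit function theorem, and must then identify them with the market outcome.
We instead subtract the optimality conditions at two investments.
With multipliers and slacks averaged, the resulting linear system is invertible however far apart the investments are.
This one identity shows that the market outcome is unique, Lipschitz, and differentiable with a Lipschitz Jacobian.
We recover the theorem under its original assumptions and with its original iteration bound.
\end{abstract}

\section{Introduction}

Whoever invests in an electricity network usually does not decide how it is operated.
A market dispatches the new assets at least cost, while the investor may care about emissions, prices, or profit.
Degleris, El Gamal, and Rajagopal~\cite{DER} call the resulting bilevel problem \textit{multi-value expansion planning} and attack it with projected gradient descent.
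Their main theorem~\cite[Theorem~2, stated in full in Appendix~A.3]{DER} bounds the number of iterations needed to reach an approximately stationary point.

The difficulty in this theorem is smoothness.
The market outcome is the primal-dual solution of a program with inequality constraints, and one must show that it has a Lipschitz Jacobian as a function of the investment.
In~\cite{DER}, this takes five lemmas, a corollary, and the implicit function theorem.

In this paper, we give a simpler proof based on an exact \textit{secant identity}.
Any two market outcomes $z$ and $z'$, at investments $\eta$ and $\eta'$, satisfy
\begin{equation*}
    z' - z = \Phi \cdot (\eta' - \eta),
\end{equation*}
where $\Phi$ is an explicit matrix depending on the two investments and outcomes.
Setting $\eta' = \eta$ gives uniqueness.
Because $\Phi$ is bounded, the outcome is Lipschitz, and because $\Phi$ is Lipschitz, the outcome has a Lipschitz Jacobian.
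Beyond elementary analysis and linear algebra, we use only the Karush--Kuhn--Tucker (KKT) theorem for convex programs.

\section{Literature review}

We discuss earlier routes to the theorem and the origins of the techniques in our proof.

\paragraph{Sensitivity analysis.}
The classical route is due to Fiacco~\cite{Fiacco}.
One proves that the Jacobian of the KKT equations is invertible, obtains a local branch of roots from the implicit function theorem, and checks that the branch keeps the right signs and is the solution map.
Barratt~\cite{Barratt} gives a short version for convex programs, with invertibility as a hypothesis.
Suboti\'c, Hauswirth, and D\"orfler~\cite{SHD} derive explicit Lipschitz constants for the solution.
Recently, Jiang, He, Hong, and Zhang~\cite[Theorem~2.5 and Appendix~C.10]{JHHZ} showed that regularity at every parameter forces the binding set to be constant.
They obtain smoothness by combining this fact with Berge's maximum theorem and the implicit function theorem for a reduced system.

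\paragraph{Bilevel gradient methods.}
Once the objective has a Lipschitz gradient, convergence follows from a standard descent argument, which~\cite{DER} takes from Pedregosa~\cite{Pedregosa}.
Similar analyses cover unconstrained~\cite{GW} and equality-constrained~\cite{KPWZS} lower levels.
We reproduce this last step for completeness and claim nothing new in it.

\paragraph{Secant arguments.}
Proving differentiability by exhibiting a continuous slope matrix is Carath\'eodory's approach to the derivative~\cite{AD}.
Averaging a derivative along a segment is the device of Hadamard's lemma, and appears in many proofs of the implicit function theorem.
Our sign argument for invertibility, and the subtraction of two complementarity equations to prove uniqueness, are familiar from interior point theory; see~\cite{KMNY}.
Our contribution is to combine these ideas into one identity between solutions at different parameters, which replaces the local sensitivity theory.

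\section{Multi-value expansion planning}

This section recalls the model and the six assumptions of~\cite{DER}, which are in force throughout.

\subsection{Dispatch model}

Investments $\eta$ range over a nonempty compact convex set $\cH \subset \reals^K$; in the theorem of~\cite{DER}, this set is a box.
Given $\eta$, the market solves the \textit{dispatch model}
\begin{equation} \label{eq:dispatch}
\begin{array}{ll}
    \textrm{minimize} \quad & c(x) \\[0.25em]
    \textrm{subject to} & A(\eta) x \leq b(\eta),
\end{array}
\end{equation}
over $x \in \reals^N$, with $A(\eta) \in \reals^{M \times N}$ and $b(\eta) \in \reals^M$.
We write $s = b(\eta) - A(\eta) x$ for the \textit{slack} and call constraint $m$ \textit{binding} if $s_m = 0$.

\begin{assumption}[Strict feasibility] \label{as:slater}
    For each $\eta \in \cH$, some $x$ satisfies $A(\eta) x < b(\eta)$.
\end{assumption}

\begin{assumption}[Smooth, strongly convex cost] \label{as:cost}
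    The function $c : \reals^N \to \reals$ is strongly convex, and its Hessian exists and is Lipschitz.
\end{assumption}

\paragraph{Optimality conditions.}
We call $p = (\eta, x, \lambda)$ a \textit{KKT point} if
\begin{equation} \label{eq:kkt}
    \nabla c(x) + A(\eta)^T \lambda = 0, \qquad
    \diag(\lambda) s = 0, \qquad
    \lambda \geq 0, \qquad s \geq 0.
\end{equation}
We use the KKT theorem in the following form~\cite[\S5.2.3 and \S5.5.3]{BV}.
If~\eqref{eq:dispatch} is strictly feasible, then it and its Lagrange dual have solutions (the former by strong convexity), and the optimal pairs $z = (x, \lambda)$ are exactly those satisfying~\eqref{eq:kkt}.

\begin{assumption}[Independent binding constraints] \label{as:licq}
    At each KKT point with $\eta \in \cH$, the binding rows of $A(\eta)$ are linearly independent.
\end{assumption}

\begin{assumption}[Strict complementarity] \label{as:sc}
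    At each KKT point with $\eta \in \cH$, binding constraints have positive multipliers, i.e., $\lambda + s > 0$.
\end{assumption}

\paragraph{Dispatch map.}
We write $z^*(\eta)$ for the optimal pair at $\eta \in \cH$.
Its uniqueness is part of Lemma~\ref{lem:secant} below, whose proof does not use Assumption~\ref{as:bounded}.

\begin{assumption}[Bounded outcomes] \label{as:bounded}
    The map $z^*$ is bounded on $\cH$.
\end{assumption}

\begin{assumption}[Affine coefficients] \label{as:affine}
    There are fixed matrices $A_k$ and vectors $b_k$ such that $A(\eta) = A_0 + \sum_{k=1}^K \eta_k A_k$ and $b(\eta) = b_0 + \sum_{k=1}^K \eta_k b_k$.
\end{assumption}

\paragraph{Discussion of assumptions.}
Imposing Assumptions~\ref{as:licq} and~\ref{as:sc} at every $\eta$ is restrictive, and in general bilevel problems it cannot be arranged by a small perturbation~\cite{JHHZ}.
We keep the hypotheses of~\cite{DER}, since our subject is the proof.

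\subsection{Planning problem}

Given investment prices $\gamma \in \reals^K$ and an objective $h : \reals^{N+M} \to \reals$, the planner solves
\begin{equation} \label{eq:mep}
\begin{array}{ll}
    \textrm{minimize} \quad & J(\eta) = \gamma^T \eta + h(z^*(\eta)) \\[0.25em]
    \textrm{subject to} & \eta \in \cH.
\end{array}
\end{equation}
Neither $h$ nor $J$ is assumed convex.

\section{Gradient algorithm}

We first give the gradient formula used by the algorithm, then state the convergence theorem and compare our proof with earlier ones.

\subsection{Implicit differentiation}

The two equations in~\eqref{eq:kkt} say that $\kappa(z, \eta) = 0$, where
\begin{equation*}
    \kappa(z, \eta) =
    \begin{bmatrix}
        \nabla c(x) + A(\eta)^T \lambda \\
        \diag(\lambda) (A(\eta) x - b(\eta))
    \end{bmatrix}.
\end{equation*}
The algorithm of~\cite{DER} computes derivatives from the formulas
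\begin{equation} \label{eq:gradient}
    \partial z^*(\eta) = -(\partial_z \kappa)^{-1} \partial_\eta \kappa,
    \qquad
    \nabla J(\eta) = \gamma + \partial z^*(\eta)^T \nabla h(z^*(\eta)),
\end{equation}
with the partial Jacobians evaluated at $(z^*(\eta), \eta)$.
We prove both formulas in the course of the argument.

\subsection{Gradient descent}

Starting from $\eta^1 \in \cH$, \textit{projected gradient descent} with step size $\alpha > 0$ sets
\begin{equation} \label{eq:pgd}
    \eta^{i+1} = \proj_{\cH}\left( \eta^i - \alpha \nabla J(\eta^i) \right),
    \qquad i = 1, 2, \ldots.
\end{equation}
A point $\eta \in \cH$ is \textit{$\epsilon$-stationary} if $\| \eta - \proj_{\cH}(\eta - \alpha \nabla J(\eta)) \|_2 \leq \epsilon$.

\begin{theorem}[Gradient descent convergence,~\cite{DER}] \label{thm:main}
    If $h$ has a Lipschitz gradient and $\alpha$ is small enough, then one of the first $O(1/\epsilon^2)$ iterates of~\eqref{eq:pgd} is $\epsilon$-stationary.
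    The bound is independent of $K$.
\end{theorem}

\begin{proof}
    This is the short form of Theorem~\ref{thm:full} in Appendix~\ref{app:descent}.
\end{proof}

As in~\cite{DER}, independence of $K$ means that the bound involves only $\epsilon$, the initial objective gap, and the Lipschitz constant of $\nabla J$.
The short statement in~\cite{DER} bounds the square of the residual by $\epsilon$; that version follows by using $\sqrt{\epsilon}$ in place of $\epsilon$.

\paragraph{Comparison with earlier proofs.}
The implicit function theorem constructs roots of $\kappa$, but the KKT theorem has already supplied the roots we need.
What remains is to compare two of them.
For a general equation, the secant matrix between two roots is known to be invertible only when they are close, so one needs a continuous branch first.
Here the signs in~\eqref{eq:kkt} make it invertible for every pair, and proving this is no harder than proving invertibility at one point.
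We therefore construct no local branch, make no check of signs or binding sets along it, and need no separate arguments for dual uniqueness or continuity.
The convex conjugate and the Schur complement used in~\cite{DER} also disappear.

The proof also settles two points left incomplete in~\cite{DER}, both of which can be repaired along classical lines as well.
There, roots of $\kappa$ are identified with optimal pairs although $\kappa$ omits the inequalities in~\eqref{eq:kkt}, and Lipschitz continuity of $(\partial_z \kappa)^{-1}$ is inferred from continuity on a compact set alone.

\section{Conclusion}

We have reproved the convergence theorem for multi-value expansion planning by subtracting two sets of optimality conditions.
A single invertible linear system gives all the regularity of the dispatch map that gradient descent requires.
When the two points coincide, it is the system that the algorithm solves to compute its gradient.

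\appendix

\section{Technical results on gradient descent}

\subsection{Definitions}

Vectors carry the Euclidean norm and matrices the operator norm.
Derivatives on $\cH$ are taken with increments that stay in $\cH$, which is all the algorithm uses.
Remark~\ref{rem:boundary} shows that they are ordinary derivatives, even on the boundary.

Let $p = (\eta, x, \lambda)$ and $p' = (\eta', x', \lambda')$ be KKT points with slacks $s$ and $s'$.
Write $z = (x, \lambda)$, $z' = (x', \lambda')$, and $A = A(\eta)$, and form the averages
\begin{equation*}
    \bar\lambda = \frac{\lambda + \lambda'}{2}, \qquad
    \bar s = \frac{s + s'}{2}, \qquad
    Q = \int_0^1 \nabla^2 c\bigl(x + t(x' - x)\bigr)\, dt.
\end{equation*}
Then $\bar\lambda \geq 0$, $\bar s \geq 0$, and $Q$ is positive definite by Assumption~\ref{as:cost}.
Define a square matrix $S$ and a matrix $T$ with columns $T_1, \ldots, T_K$ by
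\begin{equation*}
    S = \begin{bmatrix}
        Q & A^T \\
        \diag(\bar\lambda) A & -\diag(\bar s)
    \end{bmatrix},
    \qquad
    T_k = \begin{bmatrix}
        A_k^T \lambda' \\
        \diag(\bar\lambda) (A_k x' - b_k)
    \end{bmatrix}.
\end{equation*}
When $p' = p$, these are $S = \partial_z \kappa$ and $T = \partial_\eta \kappa$.

\subsection{Secant identity}

\begin{lemma}[Secant identity] \label{lem:secant}
    For any KKT points $p$ and $p'$ with $\eta \in \cH$, the matrix $S$ is invertible and
    \begin{equation} \label{eq:secant}
        z' - z = \Phi(p, p') (\eta' - \eta),
        \qquad \textrm{where} \quad \Phi(p, p') = -S^{-1} T.
    \end{equation}
    In particular, taking $\eta' = \eta$, the optimal pair at each $\eta \in \cH$ is unique.
\end{lemma}

\begin{proof}
    Let $\Delta$ denote the value at $p'$ minus the value at $p$.
    We have
    \begin{equation*}
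        \Delta \nabla c = Q \Delta x, \qquad
        -\Delta s = A \Delta x + (\Delta A) x' - \Delta b, \qquad
        \Delta(\lambda_m s_m) = \bar\lambda_m \Delta s_m + \bar s_m \Delta \lambda_m.
    \end{equation*}
    Subtracting the equations in~\eqref{eq:kkt} at the two points therefore gives
    \begin{align*}
        Q \Delta x + A^T \Delta \lambda + (\Delta A)^T \lambda' &= 0, \\
        \diag(\bar\lambda) \bigl( A \Delta x + (\Delta A) x' - \Delta b \bigr) - \diag(\bar s) \Delta \lambda &= 0.
    \end{align*}
    By Assumption~\ref{as:affine}, this is $S \Delta z + T \Delta \eta = 0$.

    For invertibility, let $(u, v)$ be in the kernel of $S$ and put $w = Au$, so that
    \begin{equation*}
        Q u + A^T v = 0, \qquad \bar\lambda_m w_m = \bar s_m v_m \quad \textrm{for all } m.
    \end{equation*}
    The second equation gives
    \begin{equation*}
        (\bar\lambda_m + \bar s_m)\, v_m w_m = \bar s_m v_m^2 + \bar\lambda_m w_m^2 \geq 0.
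    \end{equation*}
    Since $\bar\lambda + \bar s \geq (\lambda + s)/2 > 0$ by Assumption~\ref{as:sc}, it follows that $v^T w \geq 0$.
    The first equation now gives $u^T Q u = -v^T w \leq 0$, so $u = 0$.
    Hence $A^T v = 0$ and $\bar s_m v_m = 0$ for all $m$.
    As $\bar s \geq s/2$, the vector $v$ is supported on the constraints binding at $p$, and Assumption~\ref{as:licq} gives $v = 0$.
\end{proof}

\subsection{Gradient descent convergence} \label{app:descent}

We now state Theorem~\ref{thm:main} with its constants.

\begin{theorem}[Gradient descent convergence, full] \label{thm:full}
    Suppose $h$ has a Lipschitz gradient.
    Then $J$ is bounded below and differentiable on $\cH$, and its gradient is Lipschitz and given by~\eqref{eq:gradient}.
    Let $J^*$ be any lower bound for $J$ and $L > 0$ any Lipschitz constant for $\nabla J$ on $\cH$.
    For every $0 < \alpha \leq 1/L$ and $\epsilon > 0$, the iteration~\eqref{eq:pgd} has an $\epsilon$-stationary iterate $\eta^i$ with
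    \begin{equation*}
        i \leq n = \max\left\{ 1,\ \left\lceil \frac{2 (J(\eta^1) - J^*)}{L \epsilon^2} \right\rceil \right\}.
    \end{equation*}
\end{theorem}

This is the bound of~\cite{DER}; the maximum only covers the trivial case $J(\eta^1) = J^*$.
We first read off the smoothness of $z^*$ from the secant identity, and then run the standard descent argument.

\begin{lemma}[Smooth dispatch map] \label{lem:smooth}
    The map $z^*$ is Lipschitz and differentiable on $\cH$.
    Its Jacobian is Lipschitz and given by~\eqref{eq:gradient}.
\end{lemma}

\begin{proof}
    The set $\cG$ of KKT points with $\eta \in \cH$ is closed by~\eqref{eq:kkt} and bounded by Assumption~\ref{as:bounded}, so it is compact.
    The matrices $S$ and $T$ are bounded and Lipschitz on $\cG \times \cG$: the block $Q$ is Lipschitz because $\nabla^2 c$ is, and all other entries are polynomials in $(p, p')$.
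    By Lemma~\ref{lem:secant}, $S^{-1}$ is defined throughout this compact set.
    It is continuous, hence bounded, and the identity
    \begin{equation*}
        S^{-1} - \tilde S^{-1} = S^{-1} (\tilde S - S) \tilde S^{-1}
    \end{equation*}
    shows that it is Lipschitz.
    Thus $\Phi = -S^{-1} T$ is bounded and Lipschitz on $\cG \times \cG$.

    Since $\Phi$ is bounded,~\eqref{eq:secant} shows that $z^*$ is Lipschitz.
    So $p = (\eta, z^*(\eta))$ is a Lipschitz function of $\eta$.
    Since $\Phi$ is Lipschitz,~\eqref{eq:secant} then gives a constant $C$ such that, for all $p, p' \in \cG$,
    \begin{equation} \label{eq:remainder}
        \| z' - z - \Phi(p, p) (\eta' - \eta) \|
        = \bigl\| \bigl( \Phi(p, p') - \Phi(p, p) \bigr) (\eta' - \eta) \bigr\|
        \leq C \| \eta' - \eta \|^2.
    \end{equation}
    Hence $z^*$ has Jacobian $\Phi(p, p) = -(\partial_z \kappa)^{-1} \partial_\eta \kappa$, which is Lipschitz in $\eta$ by composition.
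\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
    By Lemma~\ref{lem:smooth} and the chain rule, $J$ is differentiable with gradient~\eqref{eq:gradient}.
    In particular, it is bounded below on the compact set $\cH$.
    The factors $\partial z^*$ and $\nabla h \circ z^*$ are Lipschitz and bounded on $\cH$, so $\nabla J$ is Lipschitz.

    Put $d^i = \eta^{i+1} - \eta^i$, so that $\eta^i$ is $\epsilon$-stationary exactly when $\| d^i \| \leq \epsilon$.
    The optimality condition for the projection in~\eqref{eq:pgd}, tested at $\eta^i \in \cH$, reads $(d^i + \alpha \nabla J(\eta^i))^T d^i \leq 0$.
    The segment from $\eta^i$ to $\eta^{i+1}$ lies in $\cH$, so
    \begin{align*}
        J(\eta^{i+1}) - J(\eta^i)
        = \int_0^1 \nabla J(\eta^i + t d^i)^T d^i \, dt
        &\leq \nabla J(\eta^i)^T d^i + \frac{L}{2} \| d^i \|^2 \\
        &\leq \left( \frac{L}{2} - \frac{1}{\alpha} \right) \| d^i \|^2
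        \leq -\frac{L}{2} \| d^i \|^2.
    \end{align*}
    If $\| d^i \| > \epsilon$ for all $i \leq n$, then summing gives $J(\eta^{n+1}) < J(\eta^1) - n L \epsilon^2 / 2 \leq J^*$, a contradiction.
\end{proof}

\begin{remark}[Boundary points] \label{rem:boundary}
    An estimate of the form~\eqref{eq:remainder} also holds for nearby $\eta'$ outside $\cH$.
    Fix $p \in \cG$ and a point $\hat x$ that is strictly feasible at $\eta$.
    Choose $\delta > 0$ and a closed ball $B$ about $\eta$ on which $b(\eta') - A(\eta') \hat x \geq \delta \ones$.
    Every $\eta' \in B$ then has a KKT point $p'$.
    At any such point $x'$ minimizes the Lagrangian, so
    \begin{equation*}
        c(x') \leq c(\hat x) + (\lambda')^T \bigl( A(\eta') \hat x - b(\eta') \bigr) \leq c(\hat x) - \delta \ones^T \lambda'.
    \end{equation*}
    Since $c$ is strongly convex and $\lambda' \geq 0$, this bounds $x'$ and $\lambda'$.
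    The set $\cG_B$ of KKT points over $B$ is therefore compact.
    Lemma~\ref{lem:secant} does not require $\eta' \in \cH$, so the derivation of~\eqref{eq:remainder} applies on $\{p\} \times \cG_B$.
    Thus~\eqref{eq:gradient} gives the ordinary derivatives at every point of $\cH$, even if $\cH$ has empty interior.
\end{remark}

\end{document}
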